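# Ordinal Reward Identification in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results in Inverse Reinforcement Learning (IRL) usually take the demonstrator's learning objective and discount factor as known. We ask what can be identified if we assume only that trajectories with higher return are more likely. For deterministic Markov Decision Processes (MDPs) with a strongly connected domain graph, we find a sharp threshold. As the horizon grows, almost every reward is identified up to scale and shift, together with the discount factor $\gamma$, if and only if the graph is aperiodic and $\gamma|\mathcal A|\ge 1$, where $\mathcal A$ is the action set. For $1/|\mathcal A|<\gamma<1$, it generically suffices to know which trajectories clear one unknown aspiration level, and the error decays exponentially in the horizon. This yields an estimator that reaches accuracy $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ demonstrations of length $O(\log(1/\epsilon))$.

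## 1. Introduction

IRL explains observed behavior by a reward function. The explanation can be interpreted, or reused in a new environment, only if the behavior determines the reward. Kim et al. (2021) showed that it often does. In a deterministic, strongly connected MDP with a long enough finite horizon, a Maximum Entropy (MaxEnt) demonstrator reveals its reward up to a constant exactly when the domain graph is aperiodic.

Their argument has two steps. Behavior determines the returns of trajectories, and returns determine the rewards of state-action pairs. The first step holds because the modeler knows that a trajectory's probability is proportional to the exponential of its return. The second uses the known discount factor.

Someone studying animals or customers rarely knows either of these things. The subject may pick the best of a few plans, or accept any plan that is good enough, and its patience is itself an object of study. Some assumption on rationality is unavoidable (Armstrong and Mindermann, 2018). It is therefore important to know whether identifiability comes from the exponential formula or from the sequential structure of the decision problem.

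In this work we assume only that better trajectories are more likely. Behavior then reveals a ranking of finitely many trajectories, with no numerical scale. We prove three main results.

- **A sharp threshold.** In deterministic, strongly connected domains, the ranking identifies almost every reward, and $\gamma$, if and only if the domain graph is aperiodic and $\gamma|\mathcal A|\ge1$ (Theorem 2). The second condition holds for every $\gamma\ge 1/2$.
- **All or nothing below the threshold.** In the aperiodic case, almost every reward is either fully identified or indistinguishable from all nearby parameters at all horizons (Theorem 3).
- **One bit per trajectory suffices.** For $1/|\mathcal A|<\gamma<1$, the split into acceptable and unacceptable trajectories generically identifies the reward and $\gamma$ at an exponential rate (Theorem 4), and polynomially many demonstrations suffice (Theorem 5).

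All results use one demonstrator in one environment.

## 2. Preliminaries

A domain $d=(\mathcal X,\mathcal A,P,x_0)$ has $n\ge2$ states, $m\ge2$ actions, a transition kernel $P$ and an initial state $x_0$. Following Kim et al. (2021), its *domain graph* $G_d$ has vertex set $V=\mathcal X\times\mathcal A$ and an edge from $(x,a)$ to $(x',a')$ whenever $P(x'|x,a)>0$. We assume throughout that $G_d$ is strongly connected. Let $\lambda$ be the spectral radius of its adjacency matrix. Then $\lambda\ge m$, with equality for deterministic dynamics.

A path $u=(v_0,\dots,v_{k-1})$ in $G_d$ has length $|u|=k$, its number of decisions. It *starts* at the state of $v_0$, and it *leads to* $y$ if $P(y|v_{k-1})>0$. A *loop* is a path that starts at $x_0$ and leads to $x_0$. The set $\Omega_T$ of *trajectories* consists of the paths of length $T$ that start at $x_0$.

If $G_d$ is aperiodic, its adjacency matrix is primitive. There is then a $T_0\ge1$ such that, for all states $x,y$ and all $k\ge T_0$, some path of length $k$ starts at $x$ and leads to $y$.

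A *parameter* is a pair $(r,\gamma)$ with $r\in\mathbb R^V$ nonconstant and $\gamma\in(0,1]$. The occupancy vector and return of a path are
$$\phi(u)=\sum_{t<|u|}\gamma^t\mathbf 1_{v_t},\qquad R(u)=\langle r,\phi(u)\rangle .$$
Thus $R(u\zeta)=R(u)+\gamma^{|u|}R(\zeta)$. For $\gamma<1$ these definitions extend to infinite paths. We write $\hat R$ for the return under a second parameter $(\hat r,\hat\gamma)$.

No ranking can reveal the scale or origin of a reward. We therefore put $\nu(r)=(r-\min r)/(\max r-\min r)$ and define the *distance* between two parameters as
$$\|\nu(r)-\nu(\hat r)\|_\infty+|\gamma-\hat\gamma|.$$
"Almost every" refers to Lebesgue measure.

## 3. Ordinal Identifiability

Let $q$ be the distribution on $\Omega_T$ generated by a known stationary policy with positive action probabilities, such as the uniform policy. Proofs of all propositions and theorems are in the Appendix.

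**Definition 1. (Monotone Behavior)** *A distribution $p$ on $\Omega_T$ is **monotone** for $(r,\gamma)$ if $p(\tau)=q(\tau)\,g(R(\tau))$ for some nondecreasing function $g$ on the set of returns. It is **strictly monotone** if $g$ is strictly increasing.*

The link $g$ is unknown and may depend on $T$.

**Example 1.** The following demonstrators are monotone.

1. *Regularized planners.* Under deterministic dynamics, history-dependent policies realize every distribution on $\Omega_T$. Let $p$ maximize $\mathbb E_p[R]-\mathbb E_q[\psi(p/q)]$, with $\psi$ strictly convex and differentiable. The optimality conditions give $\psi'(p/q)=R-c$ where $p>0$, and $R-c\le\psi'(0+)$ elsewhere. So $p$ is monotone, and strictly so if $\psi'(0+)=-\infty$. The MaxEnt model of Kim et al. is the case $\psi(s)=s\log s$ with $q$ uniform.
2. *Best of $k\ge2$ draws from $q$,* with ties broken at random. Here $g(s)$ is the average of $kt^{k-1}$ over $t\in[q(R<s),\,q(R\le s)]$, which is strictly increasing.
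3. *Satisficers,* who draw from $q$ until the return reaches a level $\theta$. Here $g$ is a step function.

Suppose $p$ is strictly monotone for the true parameter $(r,\gamma)$, and a modeler finds that it is also monotone for $(\hat r,\hat\gamma)$. Then
$$R(\tau)>R(\tau')\ \Rightarrow\ \hat R(\tau)>\hat R(\tau')\qquad\text{for all }\tau,\tau'\in\Omega_T. \tag{1}$$

**Definition 2. (Ordinal Identifiability)** *A **$T$-rival** of $(r,\gamma)$ is a parameter satisfying Eq. 1. Let $e_T$ be the supremum of the distances from $(r,\gamma)$ to its $T$-rivals. The parameter is **ordinally identifiable** if $e_T\to0$ as $T\to\infty$.*

The definition is global, since rivals may use any reward and any discount factor. The limit is unavoidable, because finitely many strict inequalities define an open set. Our negative results exhibit parameters with identical rankings, which have exactly the same monotone distributions.

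## 4. Conditions for Ordinal Identification

### 4.1. From Rankings to Rewards

The main idea is to use the early part of a trajectory to measure its final part.

**Definition 3.** *For $0<h<1$, an **$h$-ruler** is a sequence of loops $w_0,\dots,w_N$ of a common length $k$, with $N=\lceil h^{-2}\rceil$, such that for some real $c$,*
$$|\gamma^{-k}R(w_i)-c-ih|\le h/4\qquad(0\le i\le N).$$

To compare two endings, we count how many marks of the ruler compensate for exchanging one with the other. A rival must reach about the same count.

**Proposition 1.** *Let $G_d$ be aperiodic. For every $(r,\gamma)$ there are $\ell$ and $C$ with the following property. Let $(w_i)$ be an $h$-ruler of length $k$, and suppose that $(\hat r,\hat\gamma)$ satisfies*
$$R(w_i\zeta)-R(w_j\zeta')\ge\gamma^kh/2\ \Rightarrow\ \hat R(w_i\zeta)>\hat R(w_j\zeta')$$
*for all $i,j$ and all $\zeta,\zeta'\in\Omega_\ell$. Then the two parameters are within distance $Ch$.*

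Rulers can be assembled from loops whose returns almost agree. If $u,u'$ are loops of equal length with $R(u)>R(u')$, call $\gamma^{-|u|}(R(u)-R(u'))$ their *gap*. A parameter has *near ties* if it has arbitrarily small gaps.

**Proposition 2.** *If $G_d$ is aperiodic, every parameter with near ties is ordinally identifiable.*

There are about $\lambda^k$ loops of length $k$, and gaps are measured in units of $\gamma^k$. The pigeonhole principle therefore gives a first identification theorem, valid for any dynamics.

**Theorem 1.** *Let $G_d$ be aperiodic and $\gamma\lambda>1$. If distinct loops of equal length always have distinct returns, then $(r,\gamma)$ is ordinally identifiable. This hypothesis holds for almost every $r$ unless $\gamma$ is a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$.*

### 4.2. The Identification Threshold

For deterministic dynamics we obtain a necessary and sufficient condition that covers every discount factor.

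**Theorem 2. (Ordinal Identification Condition)** *Let the dynamics be deterministic and $\gamma\in(0,1]$.*

- *(Sufficiency) If $G_d$ is aperiodic and $\gamma m\ge1$, then $(r,\gamma)$ is ordinally identifiable for almost every $r$.*
- *(Necessity) If $G_d$ is periodic, no parameter is ordinally identifiable. If $\gamma m<1$, ordinal identifiability fails on a nonempty open set of rewards.*

For a sufficiently patient demonstrator, the graph condition of Kim et al. is thus the right one even without their behavioral model. Their linear-time aperiodicity test applies unchanged.

An impatient demonstrator can behave differently. Its first decision may outweigh all later ones, so that it never trades one reward against another. Call $(r,\gamma)$ *locked* if it has a neighborhood in which all parameters induce the same ranking of $\Omega_T$ for every $T$. A locked parameter is not ordinally identifiable.

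**Theorem 3. (All or Nothing)** *Let the dynamics be deterministic, $G_d$ be aperiodic, and $\gamma m\le1$. For almost every $r$, the parameter $(r,\gamma)$ is either ordinally identifiable or locked. Moreover:*

- *If $\gamma m=1$, it is ordinally identifiable for almost every $r$.*
- *If $\gamma m<1$, it is locked for a nonempty open set of $r$.*
- *If $\gamma m^2<1$, it is locked for almost every $r$.*

## 5. Identification from One Aspiration Level

### 5.1. An Exponential Rate

A satisficer reveals only which trajectories are acceptable. We now show that this is generically enough.

**Definition 4.** *A **$(T,\theta)$-rival** of $(r,\gamma)$ is a parameter such that*
$$R(\tau)\ge\theta>R(\tau')\ \Rightarrow\ \hat R(\tau)>\hat R(\tau')\qquad\text{for all }\tau,\tau'\in\Omega_T.$$
*Let $e_T^\theta$ be the supremum of the distances from $(r,\gamma)$ to these rivals.*

Such a rival need only reproduce the acceptable set, using a level of its own choice. Clearly $e_T\le e_T^\theta$.

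For $\gamma<1$, let $K=K(r)$ be the compact set of returns of infinite paths from $x_0$. A level $\theta\notin K$ cannot identify the parameter, because for large $T$ all returns stay a fixed distance away from it. Almost every other level does.

**Theorem 4. (Exponential Identification)** *Let $G_d$ be aperiodic, with arbitrary dynamics, and let $1/m<\gamma<1$. There is a $\kappa<1$, depending only on $d$ and $\gamma$, such that the following holds for almost every $r$. The set $K$ has positive measure, and for almost every $\theta\in K$ and all sufficiently large $T$,*
$$\lambda^{-3T}\le e_T\le e_T^\theta\le\kappa^T .$$

A horizon of order $\log(1/\epsilon)$ is therefore necessary and sufficient for accuracy $\epsilon$. Seeing the full ranking shortens it by at most a constant factor.

The proof splits a trajectory into three parts. The first brings the accumulated return close to $\theta$, so that acceptance depends on the rest. The second is a ruler, and the third is the ending being measured. The main work is to show that loop returns are exponentially dense near $\theta$, even in units of $\gamma^k$.

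### 5.2. Estimation from Demonstrations

Algorithm 1 minimizes the largest observed violation of monotonicity. It uses no knowledge of $g$, $\theta$ or $\gamma$.

**Algorithm 1** Ordinal Reward Estimation

Procedure `OrdinalIRL`$(\mathcal D)$, for a sample $\mathcal D$ of trajectories:

1. For each $\tau\in\Omega_T$, let $s(\tau)$ be its empirical frequency divided by $q(\tau)$.
2. Define $\mathcal L(\hat r,\hat\gamma)=\max\{s(\tau)-s(\tau'):\hat R(\tau)\le\hat R(\tau')\}$.
3. **return** a parameter minimizing $\mathcal L$.

A minimizer exists because $\mathcal L$ takes finitely many values. Fix $q_0>0$ such that $q(\tau)\ge q_0^T$ for all $T$ and all $\tau\in\Omega_T$.

**Theorem 5.** *In the setting of Theorem 4, the following holds for almost every $r$, almost every $\theta\in K$, every $c_0>0$ and all sufficiently large $T$. Let $p$ be monotone, with*
$$g(t)-g(t')\ge c_0(t-t')\qquad\text{for all returns }t\ge\theta>t'. \tag{2}$$
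*Given at least $(\lambda^5/q_0^2)^T$ independent draws from $p$, Algorithm 1 returns a parameter within distance $\kappa^T$ of $(r,\gamma)$ with probability at least $1-e^{-T}$.*

Taking $T=\lceil\log\epsilon/\log\kappa\rceil$ gives accuracy $\epsilon$ from $\mathrm{poly}(1/\epsilon)$ demonstrations. Since returns are bounded, Eq. 2 holds for MaxEnt demonstrators at every $\theta$, and for satisficers at their own level.

## 6. Related Work

The closest work is that of Kim et al. (2021), from which we take the domain graph and the role of aperiodicity. Cao et al. (2021) and Shehab et al. (2024) extend finite-horizon identification to stochastic dynamics, with a known entropy regularizer and discount factor. Cao et al. (2021) and Rolland et al. (2022) also obtain identification from several experts or environments. Skalse et al. (2023) bound the ambiguity left by noiseless comparisons at a known discount factor, and show that it depends on the MDP. Ren and Xie (2026) recover per-step rewards from numerical trajectory outcomes when a suitable coefficient is finite. Jourdan and Flammarion (2026) study binary quality labels with an unknown threshold, under a condition that converts classification error into parameter error.

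In decision theory, our rulers are approximate versions of the standard sequences of Krantz et al. (1971). The closest uniqueness result is due to Kettering and Kochov (2021). For sufficiently patient agents who rank infinite streams from a discrete consumption set, they show that utility has convex range, and deduce uniqueness of the discount factor and cardinal utility. Our paths are finite and constrained by dynamics. Finiteness matters, since a ranking of infinite paths from $x_0$ cannot detect potential shaping (Ng et al., 1999). Our arguments also do not require the returns to fill an interval. Unknown monotone links are classical in econometrics (Han, 1987), where point identification typically uses a continuously distributed regressor. We know of no earlier version of the threshold in Theorem 2 or the single-level result in Theorem 4.

Several tools come from fractal geometry. Near ties correspond to failure of the weak separation property, and the construction in Proposition 2 adapts that of Fraser et al. (2015). The pigeonhole argument and the value $1/m$ are familiar from expansions in non-integer bases (Erdős and Komornik, 1998). The robust covering in Lemma 4 is the mechanism behind blenders (Bonatti and Díaz, 1996). The Fourier average in Lemma 5 follows Kaufman's (1968) proof of Marstrand's projection theorem. We prove the versions we need.

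## 7. Discussion and future work

We have shown that reward identification in deterministic domains does not depend on the MaxEnt formula. It rests on aperiodicity and on the demonstrator being patient enough for its choices to compete. For the maze experiment imagined by Kim et al., this suggests two design rules. The animal should be able to stay still somewhere, and each junction should offer at least $1/\gamma$ options.

Three questions remain. First, Theorems 1, 4 and 5 allow stochastic dynamics, but monotonicity there describes trajectories selected by their realized return. Causal entropy planners are generally not monotone in stochastic domains, nor are planners that discount their entropy bonus. Is there an analogous theory for them? Second, what is the true exponent in Theorem 4? Our constants depend on the instance and are not optimized. Third, can Algorithm 1 be replaced by a method that does not enumerate $\Omega_T$?

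## Appendix

Except in the periodic case of Theorem 2, $G_d$ is aperiodic. Constants $c,C>0$ may change from line to line. They may depend on the true instance, but never on the rival, $h$ or $T$. By the Perron–Frobenius theorem, $|\Omega_k|\le C\lambda^k$, and for large $k$ there are at least $c\lambda^k$ loops of length $k$.

We label the actions $0,\dots,m-1$ and put $r_0(x,a)=a$. A *loop difference* is a vector $\phi(u)-\phi(u')$, where $u,u'$ are loops of equal length.

For an infinite path $\omega$ from $x_0$, let $\omega^{[k]}$ be a loop consisting of its first $k$ steps and $T_0$ further steps. If $\gamma<1$, then
$$\|\phi(\omega)-\phi(\omega^{[k]})\|_1\le \frac{2\gamma^k}{1-\gamma}. \tag{3}$$

### A. Proof of Proposition 1

We first prove a stable form of the step from returns to rewards, with the discount factor unknown.

**Lemma 1.** *Suppose two loops of equal length have different returns. Then there are $\ell$ and $C$ such that the following holds. If $\alpha>0$ and*
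$$\big|\alpha^{-1}(\hat R(\zeta)-\hat R(\zeta'))-(R(\zeta)-R(\zeta'))\big|\le\epsilon\qquad\text{for all }\zeta,\zeta'\in\Omega_\ell,$$
*then the two parameters are within distance $C\epsilon$.*

*Proof.* Distances are at most 2, so we may assume $\epsilon$ is small. Rescale $\hat r$ so that $\alpha=1$. Let $u,u'$ be the two loops and put $\ell=|u|+2T_0+1$.

For $j\in\{T_0,T_0+1\}$, precede $u$ and $u'$ by a common loop of length $j$, and extend both to length $\ell$ by a common ending. The hypothesis gives
$$\big|\hat\gamma^j(\hat R(u)-\hat R(u'))-\gamma^j(R(u)-R(u'))\big|\le\epsilon .$$
Since $R(u)\ne R(u')$, taking the ratio of the two cases gives $|\hat\gamma-\gamma|\le C\epsilon$.

Let $\Lambda_\gamma$ be the linear map sending a reward $\delta$ to its return differences on $\Omega_\ell$. Its kernel contains the constants, for every discount factor. Conversely, let $\Lambda_\gamma\delta=0$. For $j\in\{T_0,T_0+1\}$, prefixing a loop of length $\ell-j$ shows that all paths in $\Omega_j$ have the same $\delta$-return $c_j$. Every vertex $v$ ends some path in $\Omega_{T_0+1}$, so $\gamma^{T_0}\delta(v)=c_{T_0+1}-c_{T_0}$. Hence $\delta$ is constant.

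By continuity, $\|\Lambda_{\hat\gamma}\delta\|_\infty\ge c(\max\delta-\min\delta)$ for all $\delta$ and all $\hat\gamma$ near $\gamma$. Also,
$$\|\Lambda_{\hat\gamma}(\hat r-r)\|_\infty\le\|\Lambda_{\hat\gamma}\hat r-\Lambda_\gamma r\|_\infty+\|(\Lambda_\gamma-\Lambda_{\hat\gamma})r\|_\infty\le C\epsilon .$$
So $\hat r-r$ is within $C\epsilon$ of a constant, which gives $\|\nu(\hat r)-\nu(r)\|_\infty\le C\epsilon$. ∎

*Proof of Proposition 1.* If no ruler exists, there is nothing to prove. Otherwise Lemma 1 applies, and we take its $\ell$. We may assume $h$ is small.

Put $f(i)=\hat\gamma^{-k}\hat R(w_i)$. For $\zeta,\zeta'\in\Omega_\ell$, write $D=R(\zeta)-R(\zeta')$ and $\hat D=\hat R(\zeta)-\hat R(\zeta')$. The hypothesis and Definition 3 give
$$(i-j)h+D\ge h\ \Rightarrow\ f(i)-f(j)+\hat D>0. \tag{4}$$
Taking $\zeta=\zeta'$ shows that $f$ is strictly increasing. Let $\alpha=(f(N)-f(0))/(Nh)>0$. By Lemma 1, it suffices to show $|\hat D/\alpha-D|\le Ch$. By symmetry assume $D\ge0$. Note that $D\le C$.

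*Upper bound.* Let $b=\lceil D/h\rceil+1$, so that $b/N\le Ch$. Eq. 4 with $\zeta,\zeta'$ exchanged gives $f(j+b)-f(j)>\hat D$. Summing over $\lfloor N/b\rfloor$ consecutive blocks yields $Nh\alpha\ge\lfloor N/b\rfloor\hat D$. Hence
$$\hat D/\alpha\le \frac{bh}{1-b/N}\le D+Ch .$$

*Lower bound.* If $D\ge2h$, let $b=\lfloor D/h\rfloor-1\ge1$. Eq. 4 gives $f(j)-f(i)<\hat D$ whenever $0\le j-i\le b$. Thus $Nh\alpha\le\lceil N/b\rceil\hat D$, and
$$\hat D/\alpha\ge \frac{bh}{1+b/N}\ge D-Ch .$$
If $D<2h$, Eq. 4 gives $f(j+1)-f(j)>-\hat D$ for every $j$. Summing yields $\hat D/\alpha>-h>D-3h$. ∎

### B. Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Fix $h$. We choose pairs of loops $u_j,u_j'$ with $|u_j|=|u_j'|$, for $j\ge1$. With $s_j=|u_1|+\dots+|u_j|$, we require the numbers
$$\eta_j=\gamma^{-s_j}(R(u_j)-R(u_j'))$$
to be at most $h/4$ and bounded below by a positive constant.

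If $\gamma=1$, repeat one pair with gap at most $h/4$. If $\gamma<1$, proceed inductively. Take a pair whose gap $y$ satisfies $y\gamma^{-s_{j-1}-T_0}\le h/4$. Let $t\ge T_0$ be the largest integer with $y\gamma^{-s_{j-1}-t}\le h/4$. Append a common loop of length $t$ to both members of the pair. Then $\gamma h/4<\eta_j\le h/4$.

Choose $J$ with $\eta_1+\dots+\eta_J\ge\lceil h^{-2}\rceil h$, and consider the loops
$$u_J'\cdots u_{j+1}'\,u_j\cdots u_1\qquad(0\le j\le J).$$
They have common length $k=s_J$. Passing from $j-1$ to $j$ raises $\gamma^{-k}R$ by exactly $\eta_j$, so an $h$-ruler can be selected from them.

For $T\ge T_0+k+\ell$, prefixing a common loop of length $T-k-\ell$ shows that every $T$-rival satisfies the hypothesis of Proposition 1. Thus $e_T\le Ch$ for all large $T$. Since $h$ was arbitrary, $e_T\to0$. ∎

*Proof of Theorem 1.* The loops of length $k$ have at least $c\lambda^k$ distinct returns in an interval of length $Ck$. Some gap is therefore at most $Ck(\gamma\lambda)^{-k}$, which tends to zero. Apply Proposition 2.

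For the last claim, each coordinate of a loop difference is a polynomial in $\gamma$ with coefficients in $\{0,\pm1\}$. For distinct loops, at least one of these polynomials is nonzero. If $\gamma$ is not a root, the rewards that tie the two loops form a hyperplane. There are countably many pairs of loops. ∎

### C. Proof of Theorem 3

Here $\gamma\le1/m\le1/2$. A *fork* is a pair of paths of equal length, finite or infinite, that start at the same state with different actions. Call $r$ *separated* if no infinite fork has equal returns. The infinite forks form a compact set, on which return differences are continuous.

**Step 1: the two paths of a fork have different occupancy vectors.** Let their first vertices be $v=(x,a)$ and $v'=(x,a')$. The $v$-coordinate of the difference is at least $1-\sum_{t\ge1}\gamma^t\ge0$. It vanishes only if $\gamma=1/2$ and the second path is the infinite path $v'vvv\cdots$. In that case $m=2$ and both actions at $x$ return to $x$. This contradicts strong connectivity, since $n\ge2$.

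**Step 2: almost every separated reward is locked.** By Step 1, almost every $r$ ties no finite fork. Suppose such an $r$ is separated. By compactness, return differences are bounded away from zero on infinite forks, hence on all sufficiently long finite forks, hence on all finite forks.

Near $(r,\gamma)$, returns depend continuously on the parameter, uniformly over all paths. So the signs of all these differences are constant on a neighborhood. Under deterministic dynamics, two distinct trajectories consist of a common prefix followed by a fork. The parameter is therefore locked.

**Step 3: almost every non-separated reward has near ties.** For $\eta>0$, let $B_\eta$ be the Borel set of non-separated rewards whose gaps are all at least $\eta$. Let $r\in B_\eta$. Prefixing a tied fork gives infinite paths $\omega,\omega'$ from $x_0$ with equal returns and $\phi(\omega)\ne\phi(\omega')$.

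Put $z_k=\phi(\omega^{[k]})-\phi(\omega'^{[k]})$. By Eq. 3, $z_k$ converges to a nonzero vector and $|\langle r,z_k\rangle|\le C\gamma^k$. The slab
$$\{\tilde r:\ 0<\langle\tilde r,z_k\rangle<\eta\gamma^{k+T_0}\}$$
is disjoint from $B_\eta$. For large $k$, it has width at least $c\gamma^k$ and lies within distance $C\gamma^k$ of $r$. So $r$ is not a density point of $B_\eta$. By the Lebesgue density theorem, $B_\eta$ is null. Taking $\eta=1,\frac12,\frac13,\dots$ and applying Proposition 2 proves the dichotomy.

**Step 4: if $\gamma m=1$, no reward is separated.** Let $K_x$ be the compact set of returns of infinite paths from $x$, and write $xa$ for the successor of $(x,a)$. Then
$$K_x=\bigcup_a\,(r(x,a)+\gamma K_{xa}).$$
Let $L_x(\epsilon)$ be the measure of the $\epsilon$-neighborhood of $K_x$. It is strictly increasing in $\epsilon$. If $r$ were separated, the union would be disjoint. For small $\epsilon$ and all $x$, we would then have
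$$L_x(\gamma\epsilon)=\gamma\sum_aL_{xa}(\epsilon)\ge\min_yL_y(\epsilon).$$
This is impossible at a state $x$ attaining the minimum.

**Step 5: the case $\gamma m<1$.** Under $r_0$, the returns in any fork differ by at least
$$1-\frac{\gamma(m-1)}{1-\gamma}=\frac{1-\gamma m}{1-\gamma}>0.$$
As in Step 2, $(r_0,\gamma)$ is locked. Being locked is an open condition.

**Step 6: the case $\gamma m^2<1$.** By Step 1 and compactness, every sufficiently long fork has an occupancy difference $z$ with $\|z\|_2\ge c$. A non-separated reward in a fixed ball satisfies $|\langle r,z\rangle|\le C\gamma^k$ for one of the at most $nm^{2k}$ forks of length $k$. These slabs meet the ball in measure at most $C(\gamma m^2)^k$, which tends to zero. So almost every reward is separated, and Step 2 applies. ∎

### D. Proof of Theorem 4

**Lemma 2.** *For every $\gamma\in(0,1]$, the loop differences span a space of dimension at least $n(m-1)\ge2$.*

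*Proof.* At each state, mark the first action of a shortest path leading to $x_0$. From every state, some path of marked vertices then leads to $x_0$.

Let $\delta$ be orthogonal to all loop differences and vanish on the $n$ marked vertices. It suffices to prove $\delta=0$. This follows once every finite path from $x_0$ is shown to have $\delta$-return zero.

If $\gamma<1$, Eq. 3 shows that all infinite paths from $x_0$ have the same $\delta$-return. A marked path shows that this value is zero. Any finite path can be continued forever through marked vertices without changing its return.

If $\gamma=1$, compare $|u'|$ copies of a loop $u$ with $|u|$ copies of a loop $u'$. This shows that all loops have the same average of $\delta$. A marked loop shows that the average is zero. Any finite path from $x_0$ can be completed to a loop through marked vertices. ∎

For the rest of this section, $1/m<\gamma<1$.

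**Lemma 3.** *If $E\subseteq K$ has positive measure, then the union $E^*$ of the sets $R(u)+\gamma^{|u|}E$ over all loops $u$ contains almost every point of $K$.*

*Proof.* Let $t=R(\omega)\in K$. By Eq. 3, the interval of radius $C\gamma^k$ about $t$ contains $R(\omega^{[k]})+\gamma^{k+T_0}E$. This subset of $E^*$ occupies a fixed positive fraction of the interval. So $K\setminus E^*$ has no density point and is null. ∎

The next lemma finds many loops whose occupancy vectors remain well separated under concatenation.

**Lemma 4.** *There is a set $\mathcal C$ of loops of a common length $L$, with $|\mathcal C|\gamma^L>1$, having the following property. Take two concatenations of equally many members of $\mathcal C$, possibly infinitely many. If they agree in the first $i$ blocks and differ in the next, their occupancy vectors are at distance at least $c\gamma^{iL}$.*

*Proof.* Let $\mathcal K\subset\mathbb R^V$ be the compact set of occupancy vectors of infinite paths from $x_0$. Then $K(r)=\langle r,\mathcal K\rangle$, and $\phi(u)+\gamma^{|u|}\mathcal K\subseteq\mathcal K$ for every loop $u$.

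**Step 1: $K(r)$ contains an interval for all $r$ near $r_0$.** Put $B=(m-1)/(1-\gamma)$. Since $\gamma m>1$, we have $\gamma B>1$. For small $\epsilon>0$, the interval $I=[\epsilon,B-\epsilon]$ is therefore covered by the interiors of the intervals $a+\gamma I$, $0\le a<m$.

Hence there is an $\eta>0$ such that, whenever $\|r-r_0\|_2<\eta$, the intervals $r(x,a)+\gamma I$ cover $I$ at every state $x$. Given $t\in I$, choose $a$ with $(t-r(x,a))/\gamma\in I$, move to any successor state, and repeat. This produces a path with return $t$, so $I\subseteq K(r)$. The same procedure applied to $[0,B]$ shows $K(r_0)=[0,B]$.

**Step 2: some $r_1$ with $\|r_1-r_0\|_2<\eta$ is orthogonal to a nonzero loop difference.** Suppose not. Then $|\langle r_0,w\rangle|\ge\eta\|w\|_2$ for every loop difference $w$. By Eq. 3, the same holds for every $w\in\mathcal K-\mathcal K$. So the map $z\mapsto\langle r_0,z\rangle$ on $\mathcal K$ has a Lipschitz inverse $F:[0,B]\to\mathcal K$.

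Choose a point $t=\langle r_0,\phi(\omega)\rangle$ at which $F$ is differentiable. For $z,z'\in\mathcal K$, the points
$$\phi(\omega^{[k]})+\gamma^{k+T_0}z,\qquad \phi(\omega^{[k]})+\gamma^{k+T_0}z'$$
lie in $\mathcal K$, within $C\gamma^k$ of $F(t)$. Expand $F$ to first order at $t$, subtract, divide by $\gamma^{k+T_0}$, and let $k\to\infty$. This gives
$$z-z'=\langle r_0,z-z'\rangle F'(t).$$
Every loop difference lies in $\mathcal K-\mathcal K$, so all loop differences are parallel. This contradicts Lemma 2.

**Step 3: almost every fiber is infinite.** In this step returns are taken under $r_1$. We have loops $u,u'$ of equal length with $R(u)=R(u')$ and $\phi(u)\ne\phi(u')$. The *fiber* of $t$ is $\{z\in\mathcal K:\langle r_1,z\rangle=t\}$.

Let $E_{j,\epsilon}$ be the compact set of those $t$ whose fiber contains $j$ points at pairwise $\ell^1$-distance at least $3\epsilon$. Let $E_j=\bigcup_{\epsilon>0} E_{j,\epsilon}$. Then $E_1=K(r_1)$, which has positive measure by Step 1.

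If $Z$ is a set of $j$ points in the fiber of $t$, then the fiber of $R(u)+\gamma^{|u|}t$ contains both $\phi(u)+\gamma^{|u|}Z$ and $\phi(u')+\gamma^{|u|}Z$. Two different translates of a $j$-point set together contain at least $j+1$ points. So $R(u)+\gamma^{|u|}E_j\subseteq E_{j+1}$.

Prefixing a loop cannot shrink a fiber, so $E_{j+1}^*\subseteq E_{j+1}$. By induction and Lemma 3, every $E_j$ has full measure in $K(r_1)$.

**Step 4: packing.** Let $S_\epsilon$ be a maximal $\epsilon$-separated subset of $\mathcal K$ in the $\ell^1$ norm. The $\epsilon$-balls around its points cover $\mathcal K$. Their images under $\langle r_1,\cdot\rangle$ are intervals of length $2\epsilon\|r_1\|_\infty$, and each point of $E_{j,\epsilon}$ lies in at least $j$ of them. Hence
$$2\epsilon\|r_1\|_\infty|S_\epsilon|\ge j\,\mathrm{Leb}(E_{j,\epsilon}).$$
As $\epsilon\to0$, the right side tends to $j\,\mathrm{Leb}(K(r_1))$. Since $j$ is arbitrary, $\epsilon|S_\epsilon|\to\infty$.

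Take $\epsilon=7\gamma^k/(1-\gamma)$ and $L=k+T_0$. For each point of $S_\epsilon$, choose a path $\omega$ with that occupancy vector and put $\omega^{[k]}$ in $\mathcal C$. By Eq. 3, the occupancy vectors of these loops are pairwise at least $3\gamma^k/(1-\gamma)$ apart. For large $k$ we have $|\mathcal C|\gamma^L>1$. Fix such a $k$. Two concatenations as in the statement are then at distance at least
$$\gamma^{iL}\,\frac{3\gamma^k-2\gamma^L}{1-\gamma}\ge c\gamma^{iL}.\qquad∎$$

Now define
$$Y_k(\theta)=\{\gamma^{-k}(R(u)-\theta):\ u\text{ is a loop of length }k\}.$$

**Lemma 5.** *There is a $\rho<1$, depending only on $d$ and $\gamma$, such that for almost every $r$ the set $K$ has positive measure and almost every $\theta\in K$ has the following property:*

*(P) For each $M$ there is a $C$ such that, for all large $k$, every point of $[-M,M]$ is within $C\rho^k$ of $Y_k(\theta)$.*

*Proof.* Take $\mathcal C$ from Lemma 4, and put $Q=|\mathcal C|$ and $\beta=\gamma^L$. Choose $\sigma\in(0,1/2)$ with $Q\beta^{1+2\sigma}>1$, and let $\rho=\gamma^{\sigma/2}$.

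Draw $r$ from the standard Gaussian distribution, which has the same null sets as Lebesgue measure. Constants in the expectation bounds below do not depend on $r$. Draw an independent sequence of uniform members of $\mathcal C$, and let $U_j$ be the concatenation of the first $j\le\infty$ of them. Let $\chi_j$ be the characteristic function of $R(U_j)$ given $r$.

With $U_j'$ an independent copy of $U_j$, Lemma 4 gives
$$\begin{aligned}\mathbb E|\chi_j(\xi)|^2&=\mathbb E\exp\big(-\tfrac12\xi^2\|\phi(U_j)-\phi(U_j')\|_2^2\big)\\&\le Q^{-j}+\sum_{i<j}Q^{-i}e^{-c\xi^2\beta^{2i}}\ \le\ Q^{-j}+C|\xi|^{-1-2\sigma}.\end{aligned} \tag{5}$$
The last step uses $e^{-x}\le Cx^{-(1+2\sigma)/2}$ and $Q\beta^{1+2\sigma}>1$. In particular, $\chi_\infty\in L^2$ almost surely. So $R(U_\infty)$ has a square-integrable density $f$ supported on $K$, and $K$ has positive measure.

Let $b_j=\beta^{(1+\sigma)j}$, and let $f_j$ be the density of $R(U_j)+b_jZ$ given $r$, where $Z$ is independent and uniform on $[-1,1]$. We claim that, uniformly in $|y|\le M$,
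$$\mathbb E\int|f_j(\theta+\beta^jy)-f(\theta)|^2\,d\theta\le C\beta^{\sigma j}. \tag{6}$$
Apply Plancherel's identity and split the frequencies at $\Xi=\beta^{-j/2}$.

- The variables $R(U_j)+b_jZ-\beta^jy$ and $R(U_\infty)$ differ by at most $C(1+\|r\|_\infty)\beta^j$. Their characteristic functions differ by at most $|\xi|$ times this amount. The range $|\xi|\le\Xi$ therefore contributes at most $C\beta^{2j}\Xi^3=C\beta^{j/2}$.
- On $|\xi|>\Xi$, bound the two characteristic functions separately. Use Eq. 5 and $\int(\sin(b_j\xi)/(b_j\xi))^2d\xi=\pi/b_j$. This range contributes at most $C(\Xi^{-2\sigma}+Q^{-j}/b_j)\le C\beta^{\sigma j}$.

This proves Eq. 6. Integrate it over $y$, multiply by $\beta^{-\sigma j/2}$, and sum over $j$. For almost every $r$, almost every $\theta$ and every integer $M$, we obtain
$$\int_{-M}^M|f_j(\theta+\beta^jy)-f(\theta)|^2\,dy=O(\beta^{\sigma j/2}).$$

Suppose also that $f(\theta)>0$. The set of $y\in[-M,M]$ with $f_j(\theta+\beta^jy)=0$ then has measure $O(\beta^{\sigma j/2})$. Every other $y$ is within $b_j/\beta^j=\beta^{\sigma j}$ of $Y_{jL}(\theta)$. This proves (P) along the lengths $k=jL$.

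For other large $k$, write $k=jL+t$ with $T_0\le t<T_0+L$, and fix a loop $z_t$ of length $t$. The inclusion $Y_k(\theta)\supseteq\gamma^{-t}(Y_{jL}(\theta)+R(z_t))$ gives (P) for all lengths.

Thus (P) holds on a subset of $K$ of positive measure. For any loop $u$,
$$Y_{k+|u|}(R(u)+\gamma^{|u|}\theta)\supseteq Y_k(\theta).$$
Lemma 3 therefore extends (P) to almost every point of $K$. ∎

*Proof of Theorem 4, upper bound.* Fix $r$ and $\theta$ satisfying (P). Take $M=2+\|r\|_\infty/(1-\gamma)$, and let $\epsilon_k=C\rho^k$ be the resulting precision. Let $\ell$ be as in Proposition 1. Choose a positive integer $b$ with $\rho^b\le\gamma^3$, and set
$$t=\Big\lfloor\frac{T-\ell}{(b+1)^2}\Big\rfloor,\qquad h=\gamma^t,\qquad k=T-(b+1)t-\ell .$$
Then $k\ge b(b+1)t$. Let $T$ be large, and let $(\hat r,\hat\gamma)$ be a $(T,\theta)$-rival.

First we turn the level into comparisons. Let $\zeta,\zeta'\in\Omega_{T-k}$ satisfy $R(\zeta)-R(\zeta')>2\epsilon_k$. By (P), some loop $u$ of length $k$ has $\gamma^{-k}(R(u)-\theta)$ within $\epsilon_k$ of $-(R(\zeta)+R(\zeta'))/2$. Then $R(u\zeta)>\theta>R(u\zeta')$. Consequently,
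$$R(\zeta)-R(\zeta')>2\epsilon_k\ \Rightarrow\ \hat R(\zeta)>\hat R(\zeta')\qquad\text{on }\Omega_{T-k}. \tag{7}$$

Next we build a ruler. For $0\le i\le\lceil h^{-2}\rceil$, we have $ih^2\in[0,2]$. Choose a loop of length $bt$ whose value in $Y_{bt}(\theta)$ is within $\epsilon_{bt}$ of $ih^2$. Append one fixed loop of length $t$ to obtain $w_i$. Up to a common shift, $\gamma^{-(b+1)t}R(w_i)$ differs from $ih$ by at most
$$\epsilon_{bt}\gamma^{-t}\le C\gamma^{2t}\le h/4.$$
So the $w_i$ form an $h$-ruler of length $(b+1)t=T-k-\ell$.

Finally, $2\epsilon_k\le C\gamma^{3(b+1)t}<\gamma^{(b+1)t}h/2$ for large $T$. Eq. 7 therefore supplies the hypothesis of Proposition 1, and $e_T^\theta\le C\gamma^t$. For large $T$ this is at most $\kappa^T$, where $\kappa=\gamma^{1/(b+2)^2}$.

*Lower bound.* Pairs in $\Omega_T$ with different occupancy vectors define at most $C\lambda^{2T}$ hyperplanes of tied rewards. Inside a fixed ball, the rewards within $\lambda^{-5T/2}$ of these hyperplanes have measure at most $C\lambda^{-T/2}$. By the Borel–Cantelli lemma, almost every $r$ avoids this set for all large $T$.

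Almost every $r$ also has distinct entries, of which there are at least four. Change an entry that is neither largest nor smallest by $\lambda^{-5T/2}/2$. This preserves the ranking of $\Omega_T$, and for large $T$ it moves $\nu(r)$ by $c\lambda^{-5T/2}\ge\lambda^{-3T}$. ∎

### E. Proof of Theorem 2

*Sufficiency.* Theorem 3 covers $\gamma=1/m$, and Theorem 4 covers $1/m<\gamma<1$.

Let $\gamma=1$. The numbers $R(u)-R(u')$, over loops of equal length, form an additive subgroup of $\mathbb R$, because pairs can be exchanged and concatenated. By Lemma 2, for almost every $r$ this group contains two nonzero numbers with irrational ratio. It is then dense, so there are near ties. Apply Proposition 2.

*Necessity.* Suppose $G_d$ is periodic. The vertices $(x_0,a)$ have a common predecessor, so they lie in one cyclic class $V_0\ne V$. All trajectories visit $V_0$ at the same times. Hence $r+t\mathbf 1_{V_0}$ induces the same ranking as $r$, for every real $t$ and every $T$.

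As $t\to\pm\infty$, the normalized reward tends to $\mathbf 1_{V_0}$ and $1-\mathbf 1_{V_0}$ respectively. These are at distance 1, so $e_T\ge1/2$ for all $T$.

If $G_d$ is aperiodic and $\gamma m<1$, apply Theorem 3. ∎

### F. Proof of Theorem 5

Fix $r$ as in Theorem 4. The levels within $\lambda^{-2T}$ of some return on $\Omega_T$ have measure at most $C\lambda^{-T}$. By the Borel–Cantelli lemma, almost every $\theta$ avoids them for all large $T$. For such $\theta$, Eq. 2 gives
$$g(R(\tau))-g(R(\tau'))\ge\Delta:=c_0\lambda^{-2T}\qquad\text{whenever }R(\tau)\ge\theta>R(\tau').$$

By Hoeffding's inequality and a union bound, $|s(\tau)-g(R(\tau))|<\Delta/4$ for all $\tau$, except with probability at most
$$2|\Omega_T|\exp(-|\mathcal D|\Delta^2q_0^{2T}/8)\le C\lambda^T\exp(-c_0^2\lambda^T/8).$$
This is at most $e^{-T}$ for large $T$.

When all these estimates hold, monotonicity gives $\mathcal L(r,\gamma)<\Delta/2$. A parameter that is not a $(T,\theta)$-rival has $\hat R(\tau)\le\hat R(\tau')$ for some pair with $R(\tau)\ge\theta>R(\tau')$, so its loss exceeds $\Delta/2$. The algorithm therefore returns a $(T,\theta)$-rival. By Theorem 4, its distance from $(r,\gamma)$ is at most $\kappa^T$. ∎
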